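\documentclass[11pt]{amsart}
\usepackage{amsmath,amssymb}
\usepackage{algorithm}
\usepackage{algorithmic}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\title[A Tangent Plane Proof]{A Tangent Plane Proof of the Optimal Rate of Mirror Descent with Time-Varying Step Sizes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
A short proof is given of the theorem of Alkousa, Stonyakin, Abdo and Alcheikh on weighted averages of mirror descent iterates, which yields the rate $O(N^{-1/2})$ for time-varying step sizes. The proof follows the height, above the solution, of the tangent plane of the prox-function. Besides convexity, it uses a perfect square, the first-order condition at a minimizer and one telescoping sum. The three points identity is not needed, and no sum is rearranged. The constants are unchanged and the hypotheses are weaker. A few more lines cover composite problems and problems with functional constraints.
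\end{abstract}

\maketitle

\section{Introduction}

Mirror descent \cite{NY,BT} minimizes a Lipschitz convex function with error $O(N^{-1/2})$ in $N$ iterations if its constant step size is tuned to $N$. The steps $\gamma_k\sim k^{-1/2}$ do not depend on $N$, but the classical bound, in which the $k$-th iterate has weight $\gamma_k$, then loses a factor $\log N$. On a bounded set, other weights remove this factor. For the projected subgradient method with equal weights, this follows from the regret bound of Zinkevich \cite{Zink}. Nedi\'c and Lee \cite{NL} treated mirror descent with the weights $\gamma_k^{-1}$. Zhu, Zhang and Xia \cite{ZZX} treated the whole family $\gamma_k^{-m}$, $m\ge-1$, in the Euclidean case.

The main theorem of Alkousa, Stonyakin, Abdo and Alcheikh \cite[Theorem 3.1]{ASAA} is the bound for this family and an arbitrary prox-function. The shortest complete derivation known to us is that of Yuan and Alkousa \cite[(12)--(20)]{YA}, which follows \cite{XZZ}. Like the original, it has two stages. A one-step inequality is first obtained from the three points identity of Chen and Teboulle \cite{CT} (see \cite[Appendix B.2]{AO} for a compact version). The weighted differences of Bregman divergences do not telescope, so they are then summed by parts.

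In this paper we shorten both stages by following a different quantity: the height above the solution of the tangent plane to the prox-function at the current iterate. The one-step inequality then only says that a non-negative function has a non-negative tangent plane at its minimizer. Moreover, a constant added to the prox-function makes all the heights non-negative, and after that the weighted sum telescopes. What we offer is the proof. The inequalities are known or are easy variants of known ones, and Remark \ref{rem_compare} says which steps are saved and which ideas have earlier sources.

The paper has four further sections. Sect.~\ref{sect_basics} fixes the notation. Sect.~\ref{sect_main} contains the proof of the main theorem and the resulting rates. Sect.~\ref{sect_comp} and Sect.~\ref{sect_func} apply the same proof to composite problems and to problems with functional constraints. No result from the literature is used in any proof.

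\section{Fundamentals}\label{sect_basics}

Throughout, $Q$ is a convex subset of a finite-dimensional space with norm $\|\cdot\|$ and dual norm $\|\cdot\|_*$. In \cite{ASAA} the set $Q$ is compact. We need only that the minimizers and subgradients named below exist.

The prox-function $\psi:Q\to\mathbb{R}$ is differentiable and $\sigma$-strongly convex, with $\sigma>0$. Its \emph{tangent plane} at $y\in Q$ is the affine function
$$
T_y(x)=\psi(y)+\langle\nabla\psi(y),x-y\rangle .
$$
The Bregman divergence is the gap between $\psi$ and this plane, and strong convexity means that
\begin{equation}\label{strong}
V_\psi(x,y):=\psi(x)-T_y(x)\ \ge\ \frac{\sigma}{2}\|x-y\|^2,\qquad x,y\in Q .
\end{equation}

Let $z$ minimize a differentiable function $\varphi$ on $Q$, and let $x\in Q$. The derivative of $\varphi$ at $z$ along the segment towards $x$ cannot be negative, so
\begin{equation}\label{tangent}
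\varphi(z)+\langle\nabla\varphi(z),x-z\rangle\ \ge\ \varphi(z).
\end{equation}
In particular, if $\varphi\ge0$ on $Q$, then its tangent plane at $z$ is non-negative on $Q$.

\section{Mirror descent for the constrained problem}\label{sect_main}

Let $f$ be convex, and let $x^*$ be a solution of
$$
\min_{x\in Q}f(x).
$$
The method is Algorithm \ref{alg}. In \cite{ASAA} its initial point is required to satisfy
\begin{equation}\label{start}
\max_{x\in Q}V_\psi(x^*,x)\le V_\psi(x^*,x^1).
\end{equation}
We assume only that, for some number $\theta$,
\begin{equation}\label{theta}
V_\psi(x^*,x^k)\le\theta,\qquad k=1,\dots,N .
\end{equation}
Under \eqref{start}, this holds with $\theta=V_\psi(x^*,x^1)$.

\begin{algorithm}[ht]
\caption{Mirror descent.}\label{alg}
\begin{algorithmic}[1]
\REQUIRE $x^1\in Q$ and positive step sizes $\gamma_1,\dots,\gamma_N$.
\FOR{$k=1,\dots,N$}
\STATE Choose $s_k\in\partial f(x^k)$.
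\STATE $x^{k+1}=\arg\min_{x\in Q}\left\{\gamma_k\langle s_k,x\rangle+V_\psi(x,x^k)\right\}$.
\ENDFOR
\end{algorithmic}
\end{algorithm}

Given any numbers $0=a_0<a_1\le\dots\le a_N$, we put
\begin{equation}\label{notation}
w_k=a_k\gamma_k,\qquad c_k=\frac{\gamma_k^2\|s_k\|_*^2}{2\sigma},\qquad B=a_N\theta+\sum_{k=1}^N a_kc_k .
\end{equation}
The second assertion below is \cite[Theorem 3.1]{ASAA}.

\begin{theorem}\label{main}
If the iterates of Algorithm \ref{alg} satisfy \eqref{theta}, then
\begin{equation}\label{general}
f(\hat x)-f(x^*)\le\frac{B}{\sum_{k=1}^N w_k},\qquad\text{where}\quad \hat x=\frac{\sum_{k=1}^N w_kx^k}{\sum_{k=1}^N w_k}.
\end{equation}
In particular, let \eqref{start} hold, let the step sizes be non-increasing, and let $m\ge-1$. Then the average with the weights $w_k=\gamma_k^{-m}$ satisfies
\begin{equation}\label{source}
f(\hat x)-f(x^*)\le\frac{1}{\sum_{k=1}^N\gamma_k^{-m}}\left(\frac{V_\psi(x^*,x^1)}{\gamma_N^{m+1}}+\frac1{2\sigma}\sum_{k=1}^N\frac{\|s_k\|_*^2}{\gamma_k^{m-1}}\right).
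\end{equation}
\end{theorem}

\begin{proof}
Adding a constant to $\psi$ does not change $V_\psi$, so let $\psi(x^*)=\theta$. The heights $t_k:=T_{x^k}(x^*)=\theta-V_\psi(x^*,x^k)$ then satisfy $t_1,\dots,t_N\ge0$ and $t_{N+1}\le\theta$.

The point $x^{k+1}$ minimizes on $Q$ the function
$$
\varphi_k(x):=\psi(x)-T_{x^k}(x)+\gamma_k\langle s_k,x-x^k\rangle+c_k ,
$$
and $\varphi_k(x)\ge\frac1{2\sigma}\left(\sigma\|x-x^k\|-\gamma_k\|s_k\|_*\right)^2\ge0$ by \eqref{strong}. So, by \eqref{tangent}, the tangent plane of $\varphi_k$ at $x^{k+1}$ is non-negative at $x^*$. This plane is obtained by replacing $\psi$ with $T_{x^{k+1}}$, because the other terms are affine. Thus
\begin{equation}\label{step}
\gamma_k\langle s_k,x^k-x^*\rangle\le t_{k+1}-t_k+c_k .
\end{equation}
Multiply by $a_k$, use $a_kt_k\ge a_{k-1}t_k$, and add:
\begin{equation}\label{sum}
\sum_{k=1}^N w_k\langle s_k,x^k-x^*\rangle\le\sum_{k=1}^N\left(a_kt_{k+1}-a_{k-1}t_k+a_kc_k\right)\le B .
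\end{equation}
Since $\langle s_k,x^k-x^*\rangle\ge f(x^k)-f(x^*)$, Jensen's inequality gives \eqref{general}. For \eqref{source}, take $\theta=V_\psi(x^*,x^1)$ and the non-decreasing sequence $a_k=\gamma_k^{-m-1}$.
\end{proof}

\begin{remark}[Comparison with earlier proofs]\label{rem_compare}
All the proofs use the convexity of $f$ and the first-order condition at $x^{k+1}$. Those in \cite{ASAA,YA} also
\begin{enumerate}
\item split $x^k-x^*$ at the point $x^{k+1}$;
\item turn a difference of gradients of $\psi$ into three divergences by the three points identity;
\item make two estimates, by strong convexity and by the Fenchel--Young inequality, whose terms in $\|x^{k+1}-x^k\|^2$ cancel;
\item sum by parts, bound the divergences in the new sum, and then sum their coefficients.
\end{enumerate}
Above, (1) and (2) do not occur, (3) is one perfect square that does not involve $x^{k+1}$, and (4) is replaced by the single line \eqref{sum}.

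The ingredients are classical. Inequality \eqref{step} is the usual one-step inequality \cite{BT}. The closest relative of our derivation is the ``three-point property'' of a Bregman proximal step \cite{CT,Tseng,LLM}. For a linear model, that lemma is \eqref{tangent} rewritten in divergences, and it is this rewriting that we avoid. The estimate \eqref{sum} is a form of Abel's inequality. A non-negative potential serves the same purpose in the analysis of linear averaging for regret matching$^+$ \cite{TBJB}. For potential arguments in general, see \cite{BG}.
\end{remark}

\begin{remark}\label{rem_sharp}
Condition \eqref{start} is placed in \cite{ASAA} among the requirements of the algorithm, and \eqref{source} is false without it. Take $Q=[-1,1]$, $\psi(x)=x^2/2$ and $f(x)=|x|$. For $x^1=0$, $s_1=1$, $\gamma_1=1$, $\gamma_2=1/2$, $N=2$ and $m=1$, the left side of \eqref{source} is $2/3$ and the right side is $1/3$. For $x^1=1$, $\gamma_1=1$ and $N=1$, condition \eqref{start} holds and both sides equal $1$.
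\end{remark}

We now derive the rates, for step sizes of the form
\begin{equation}\label{rule}
\gamma_k=\frac{\sqrt{2\sigma}}{L_k\sqrt k},\qquad L_k>0,\qquad \|s_k\|_*\le L_k\le M .
\end{equation}

\begin{corollary}\label{rates}
Assume \eqref{theta} and \eqref{rule}. Let $m\ge-1$ and $a_k=k^{(m+1)/2}$ for $k\ge1$, so that $w_k=\sqrt{2\sigma}\,k^{m/2}/L_k$. Then
\begin{equation}\label{rate}
f(\hat x)-f(x^*)\le\frac{B}{\sum_{k=1}^Nw_k}\le\frac{C_mM}{\sqrt{2\sigma N}},
\end{equation}
where $C_{-1}=\theta+1+\log N$ and, for $m>-1$,
$$
C_m=\max\left\{1,\frac{m+2}{2}\right\}\left(\theta+\max\left\{1,\frac{2}{m+1}\right\}\right).
$$
\end{corollary}

\begin{proof}
By \eqref{rule} we have $c_k\le1/k$ and $w_k\ge\sqrt{2\sigma}\,k^{m/2}/M$. Hence
$$
\frac{B}{\sum_{k=1}^Nw_k}\le\frac{M}{\sqrt{2\sigma}}\cdot\frac{\theta N^{(m+1)/2}+\sum_{k=1}^Nk^{(m-1)/2}}{\sum_{k=1}^Nk^{m/2}} .
$$
For $r>-1$, monotonicity of $u^r$ shows that $\sum_{k=1}^Nk^r$ lies between $N^{r+1}$ and $\int_0^Nu^r\,du=N^{r+1}/(r+1)$. Use this with $r=m/2$ and, if $m>-1$, with $r=(m-1)/2$. If $m=-1$, use $\sum_{k=1}^N1/k\le1+\log N$.
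\end{proof}

\begin{remark}
For $L_k\equiv M$ the weights are proportional to $\gamma_k^{-m}$, and \eqref{rate} contains \cite[Corollaries 3.2--3.4]{ASAA}. The choice $L_k=\|s_k\|_*$ is also allowed (if $s_k=0$, then $x^k$ is a solution). These adaptive steps need not be monotone, and they are modified for that reason in \cite{YA}. Here they are kept, and the weights are divided by $\|s_k\|_*$ instead. That weighting is due to Levy \cite{Levy}; see also \cite{Ora}. General weights with $w_k/\gamma_k$ non-decreasing, and a general bound $\theta$, are implicit in \cite{XZZ,YA}.
\end{remark}

\section{Mirror descent for the constrained composite problem}\label{sect_comp}

Let $h:Q\to[0,\infty)$ be convex, and let $x^*$ now minimize $F=f+h$ on $Q$. The composite method \cite{DSST} replaces the update in Algorithm \ref{alg} by
\begin{equation}\label{update_comp}
x^{k+1}=\arg\min_{x\in Q}\left\{\gamma_k\langle s_k,x\rangle+\gamma_kh(x)+V_\psi(x,x^k)\right\}.
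\end{equation}
We keep the notation \eqref{notation} and the average $\hat x$ from \eqref{general}.

\begin{theorem}\label{composite}
If the iterates \eqref{update_comp} satisfy \eqref{theta}, and $w_1\ge\dots\ge w_N$, then
$$
F(\hat x)-F(x^*)\le\frac{w_1h(x^1)+B}{\sum_{k=1}^Nw_k}.
$$
\end{theorem}

\begin{proof}
Take $t_k$ and $\varphi_k\ge0$ as in the proof of Theorem \ref{main}. Now $z=x^{k+1}$ minimizes $\varphi_k+\gamma_kh$. By the convexity of $h$, for $0<\lambda\le1$,
$$
\varphi_k\bigl(z+\lambda(x^*-z)\bigr)-\varphi_k(z)\ge\lambda\gamma_k\bigl(h(z)-h(x^*)\bigr).
$$
Divide by $\lambda$ and let $\lambda\to0$. Since $\varphi_k(z)\ge0$, the tangent plane of $\varphi_k$ at $z$ is at least $\gamma_k(h(z)-h(x^*))$ at $x^*$. So \eqref{step}, and with it \eqref{sum}, holds with $h(x^{k+1})-h(x^*)$ added to $\langle s_k,x^k-x^*\rangle$. Therefore
$$
\sum_{k=1}^Nw_k\left(f(x^k)+h(x^{k+1})-F(x^*)\right)\le B .
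$$
As $h\ge0$ and the weights do not increase,
$$
\sum_{k=1}^Nw_kh(x^k)\le w_1h(x^1)+\sum_{k=1}^Nw_kh(x^{k+1}).
$$
Add the last two inequalities and apply Jensen's inequality to $F$.
\end{proof}

Under \eqref{start}, for non-increasing step sizes and $-1\le m\le0$, the choice $a_k=\gamma_k^{-m-1}$ gives \cite[Theorem 4.3]{ASAA}.

\section{Mirror descent for problems with functional constraints}\label{sect_func}

Let $g_1,\dots,g_p$ be convex, let $\varepsilon>0$, and let $x^*$ now be a solution of
$$
\min\left\{f(x):\ x\in Q,\ g_i(x)\le0\ \text{ for } i=1,\dots,p\right\}.
$$
The switching method \cite{NY,BDGST} changes only the choice of $s_k$ in Algorithm \ref{alg}. If $g_i(x^k)\le\varepsilon$ for all $i$, it takes $s_k\in\partial f(x^k)$, and we write $k\in I$. Otherwise it takes $s_k\in\partial g_i(x^k)$ for some $i$ with $g_i(x^k)>\varepsilon$, and we write $k\in J$. This is the iteration of \cite[Algorithm 4]{ASAA}. Applied to the single constraint $\max_ig_i$, it is that of \cite[Algorithm 3]{ASAA}. We keep \eqref{notation} and, when $I\neq\emptyset$, put $\hat x=\sum_{k\in I}w_kx^k/\sum_{k\in I}w_k$.

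\begin{theorem}\label{functional}
Let the iterates satisfy \eqref{theta}. If $I\ne\emptyset$, then $g_i(\hat x)\le\varepsilon$ for all $i$, and
\begin{equation}\label{func}
f(\hat x)-f(x^*)\le\frac{B-\varepsilon\sum_{k\in J}w_k}{\sum_{k\in I}w_k},
\end{equation}
with strict inequality if $J\ne\emptyset$. If $B\le\varepsilon\sum_{k=1}^Nw_k$, then $I\ne\emptyset$ and $f(\hat x)-f(x^*)\le\varepsilon$.
\end{theorem}

\begin{proof}
The derivation of \eqref{sum} is valid for arbitrary vectors $s_k$ and any $x^*\in Q$ satisfying \eqref{theta}. For $k\in J$ we have $\langle s_k,x^k-x^*\rangle\ge g_i(x^k)-g_i(x^*)>\varepsilon$. Hence
$$
\sum_{k\in I}w_k\left(f(x^k)-f(x^*)\right)+\varepsilon\sum_{k\in J}w_k\le B,
$$
strictly if $J\ne\emptyset$. Jensen's inequality for $f$ and for each $g_i$ gives the first assertion. Now let $B\le\varepsilon\sum_{k=1}^Nw_k$. Then the strict inequality excludes $I=\emptyset$, and the right side of \eqref{func} is at most $\varepsilon$.
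\end{proof}

\begin{corollary}\label{count}
Assume \eqref{theta} and \eqref{rule}, and let $a_k=k^{(m+1)/2}$ with $m>-1$. If $N\ge C_m^2M^2/(2\sigma\varepsilon^2)$, then $I\neq\emptyset$, $f(\hat x)-f(x^*)\le\varepsilon$, and $g_i(\hat x)\le\varepsilon$ for all $i$.
\end{corollary}

\begin{proof}
The second inequality in \eqref{rate} uses only \eqref{rule} and the choice of $a_k$. It gives $B\le\varepsilon\sum_{k=1}^Nw_k$.
\end{proof}

\begin{remark}
For $a_k=\gamma_k^{-m-1}$, inequality \eqref{func} is the bound of \cite[Theorem 5.1]{ASAA}, under two hypotheses that its proof there also uses: \eqref{start} holds, and the merged sequence of productive and non-productive step sizes is non-increasing. The bound is stated there as strict, but for $J=\emptyset$ equality can occur, by Remark \ref{rem_sharp}. For $m=0$, Corollary \ref{count} gives the iteration count stated in \cite{ASAA}. For $m\ge1$, our count is larger than the one stated there by the factor $(m+2)^2/4$, and we do not claim the smaller one.
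\end{remark}

\end{document}
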